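# Routing Between Alternate Paths Under Unknown Load: A Random Bias Beats Every Switch Curve

Claude

*Autonomous unpublished manuscript*

#### Abstract

A router divides packets between two groups of exponential servers whose downstream transit delays differ by $d$. Elhafsi and Molle proposed the switch-curve policy $JSQ+b$ for this system, with a bias $b$ tuned to the load. We determine how far it can be improved when the Poisson arrival rate varies in an unknown way. The rate stays below a fixed fraction of the total capacity, but may overload the faster path. A policy is measured by the worst-case ratio of its mean delay to that of the best policy that knows the rate function.

For fixed link groups and large $d$, every switch curve has ratio $\Omega(d^{1/4})$, and $JSQ+b$ attains this order at $b=d^{3/4}$. Drawing a fresh bias uniformly from $[0,d]$ for each packet reduces the ratio to $2+O(1/d)$. No rule based only on the current queue lengths, randomized or not, does better than $2-o(1)$. With any number of paths, the random-bias rule has mean delay at most twice the optimum plus $O(\sqrt d)$, where $d$ is the spread of the transit delays.

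**keywords:** Threshold routing; Asymmetric paths; Time-varying load; Competitive ratio; Memoryless algorithms.

## I. INTRODUCTION

Suppose a router reaches a destination by a short path and by a longer one, which adds $d$ to the transit delay. When a backlog forms at the short path, the right response depends on what the traffic does next. If the overload is brief, the router should let the backlog drain. If the short path stays almost fully loaded, the backlog will delay many later packets, and the router should remove it by diverting traffic. The queue lengths do not reveal which case holds.

Elhafsi and Molle [4] studied this *forking node*, motivated by multihomed networks and optical bypass paths. They formulated it as a Markov decision problem with a known, constant arrival rate. They argued that the optimum is a switch curve, a structure that goes back to Hajek [6], and specifically that it is shortest-queue routing with a bias $b$. They report that the best bias is well below the greedy value $d$, and is $O(\log d)$ for single servers. Our proofs do not rely on these claims.

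We keep their router and let the arrival rate be an unknown function of time. For two paths, under the load assumptions of Section II, we prove the following worst-case ratios.

| Policy | Ratio to the optimum |
|---|---|
| $JSQ+b$ with $1\le b\le d$ | $\Theta(d/b+b/\sqrt d)$ |
| Best switch curve of any shape | $\Theta(d^{1/4})$ |
| $JSQ+Ud$, with a fresh uniform $U\in[0,1]$ per packet | at most $2+O(1/d)$ |
| Any rule using only current queue lengths | at least $2-o(1)$ |

Thus no choice of curve avoids a polynomial loss, while a random bias is asymptotically the best use of the same information. The factor 2 extends to any number of paths, with an additive $O(\sqrt d)$ per packet.

The closest guarantees we know come from online scheduling. Bansal, Blum, Chawla and Dhamdhere [2] gave a 2-competitive algorithm for flow time with rejections. It keeps a counter and rejects jobs that are already waiting. In speed scaling, setting the power equal to the backlog is 2-competitive (Bansal, Chan and Pruhs [3] for fractional flow time; Andrew, Lin and Wierman [1] for flow time). There the jobs share one queue, and capacity is bought while they wait. A forking node must instead commit each packet on arrival to a path of limited capacity. Kulkarni, Schmid and Schmidt [7] handle immediate dispatch with link delays in a more general network, but give the online algorithm faster links.

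We borrow the balancing of two costs from [1], [2], [3], and positive-part potentials from [3]. For two paths, our diversion probability is linear in the backlog, like the marking probability of RED [5]. Replacing memory by randomness is a theme of Raghavan and Snir [8]. To our knowledge, the bounds in the table and the extension to many paths are new.

Section II gives the model. Section III analyzes the random bias, Section IV treats switch curves, and Section V proves the general lower bound. Section VI evaluates the guarantee numerically, and Section VII concludes.

## II. Model Description and Formulation

### 1. Model Description

There are $k\ge2$ output ports. Port $p$ has a FIFO queue, $m_p$ unit-rate exponential channels, and transit delay $d_p$, where $0=d_1<\dots<d_k=d$. Port 1 is therefore the fast port, which reverses the numbering in the cost function of [4]. Put $M_y=m_1+\dots+m_y$ and $M=M_k$, and fix $\rho\in(0,1)$.

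**States:** The state is $(q_1,\dots,q_k)$, where $q_p$ is the number of packets at port $p$. The system starts empty.

**Events:** Arrivals are Poisson with rate $\lambda(t)\le\rho M$. We call $\lambda$ a *profile*. It is measurable and vanishes outside a bounded interval, and $n=\int\lambda\,dt>0$ is the expected number of packets. Each channel has an independent unit-rate Poisson clock. A tick of the $c$-th clock of port $p$ removes a packet if $q_p\ge c$.

**Decision:** Each packet is assigned to a port on arrival and cannot be moved.

**Costs:** As in [4], the expected wait of a packet joining port $p$ is
$$w_p=\max\left(0,\frac{q_p+1}{m_p}-1\right).$$
Its cost is $1+w_p+d_p$. Let $W$ and $\Gamma$ be the expected total waiting and transit costs. The expected total cost is
$$C=n+W+\Gamma=E\int\sum_pq_p\,dt+\Gamma. \tag{1}$$

**Criterion:** Let $C^*(\lambda)$ be the infimum of $C$ over policies that know the whole profile and the past of the system. The *ratio* of a policy $\Pi$ is
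$$R(\Pi)=\sup_\lambda\frac{C(\Pi,\lambda)}{C^*(\lambda)}.$$

### 2. Policies and Notation

A policy is *stateless* if its routing probabilities depend only on the current state. It may be designed for the given $m_p$, $d_p$ and $\rho$. Algorithm 1 is an example.

```
Algorithm 1  JSQ+Ud
    for each arriving packet do
        draw U uniformly from [0,1]
        join the port p that minimizes w_p + U*d_p
    end for
```

When $k=2$, a packet sent to port 2 is *diverted*. A *switch curve* is a deterministic stateless policy that, if it diverts in some state, also diverts when $q_1$ is larger or $q_2$ is smaller. This is the property in Theorem 1 of [4]. The switch curve $JSQ+b$ diverts when $w_1-w_2>b$.

For $k=2$, let $N(t)$ count diversions up to time $t$, and put $N=EN(\infty)$. Let $X(t)$ be the number of arrivals minus the number of port-1 ticks up to time $t$. Under every policy,
$$q_1(t)\ge q_1(s)+X(t)-X(s)-\big(N(t)-N(s)\big)\quad(s\le t), \tag{2}$$
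$$q_1(t)\le m_1+\max_{0\le s\le t}\big(X(t)-X(s)\big). \tag{3}$$
Doob's inequality gives
$$E\sup_{0\le s\le t}|X(s)-EX(s)|^2\le8Mt. \tag{4}$$

In upper-bound proofs, starred quantities refer to an arbitrary comparison policy, and we take the infimum at the end. Queue lengths are bounded by the total number of arrivals, which justifies our uses of Dynkin's formula. Asymptotic statements concern $d\to\infty$, with constants depending on the $m_p$ and $\rho$.

## III. Characterization of the Random-Bias Policy

**Theorem 1:** Let $k=2$ and $\kappa=\dfrac{\rho M^2}{(1-\rho)m_2^2}$. If $d>\kappa$, then
$$R(JSQ+Ud)\le\frac{2d}{d-\kappa}.$$

**Theorem 2:** For every $k\ge2$ and every profile, $JSQ+Ud$ satisfies
$$\frac Cn\le2\,\frac{C^*}{n}+\sqrt{8d}+1+\frac{\rho M}{(1-\rho)m_k}.$$

**Remark 1:** Both proofs have two parts. Up to error terms, the policy's waiting cost is at most its own transit cost, and its transit cost is at most the whole optimal cost.

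### 1. What Does the Random Bias Balance?

Fix a state. Let $\phi(u)=\min_p(w_p+ud_p)$, and let $P(u)$ be the minimizing port. We ignore the finitely many values of $u$ that give ties. Then $P$ is nonincreasing and $\phi'(u)=d_{P(u)}$. Write $P=P(U)$ and $x_p=\Pr(P=p)$.

The expected transit cost of an arrival is $E\,d_P=\phi(1)-\phi(0)$. Also $w_P\le\phi(1)$ and $\phi(0)\le w_k$. Summing over arrivals gives
$$W\le\Gamma+E\int\lambda w_k\,dt. \tag{5}$$

### 2. The Attractor Lines

We use one analogue of the attractor line of [4] for each $y\le k$. Put $\Delta_l=d_{l+1}-d_l$ and
$$r^y_p=\sum_{l=p}^{y-1}\Delta_l\left(1-\frac{M_l}{M_y}\right),\qquad p\le y,$$
so that $r^y_y=0$. Let $P^y(u)$ minimize $r^y_p+ud_p$ over $p\le y$. In this minimization port $l+1$ beats port $l$ exactly when $u<1-M_l/M_y$. Hence $P^y=P^y(U)$ equals $p$ with probability $m_p/M_y$.

For $c\ge0$, define
$$S_y(c)=\{p\le y:w_p>r^y_p+c\},\qquad \delta_y(c)=\sum_{p\in S_y(c)}\left(\frac{m_p}{M_y}-x_p\right).$$

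**Proposition 1:** $\delta_y(c)=\Pr\big(P^y\in S_y(c),\ P\notin S_y(c)\big)\ge0$.

*Proof.* It suffices to show that $P\in S_y(c)$ implies $P^y\in S_y(c)$. Otherwise, with $p=P^y$,
$$w_p+Ud_p\le c+r^y_p+Ud_p\le c+r^y_P+Ud_P<w_P+Ud_P.$$
This contradicts the choice of $P$. ∎

We will twice use the following *increment bound*. Let $h$ be convex and zero on $(-\infty,0]$, with $\beta$-Lipschitz derivative, and let $r\ge0$. An arrival at port $p$ changes $m_ph(w_p-r)$ by at most $h'(w_p-r)+\beta/2$. A departure changes it by at most $-h'(w_p-r)+\beta/2$. Both statements follow from Taylor's formula, since $w_p$ may be replaced here by $(q_p+1)/m_p-1$. Moreover, $h'(w_p-r)>0$ only when all $m_p$ channels are busy.

**Proposition 2:** Fix $r_1,\dots,r_k\ge0$ and put $z_p=(w_p-r_p)^+$. Suppose that, in every state and for every $c\ge0$, a stateless policy routes into $S=\{p:z_p>c\}$ with probability at most $\sum_{p\in S}m_p/M$. Then
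$$(1-\rho)\,E\int\sum_pm_pz_p\,dt\le n',$$
where $n'\le n$ is the expected number of packets that leave $z_p>0$ at the port they join.

*Proof.* Let $x_p$ be the policy's routing probabilities. Integrating the hypothesis over $c$ gives $\sum x_pz_p\le\sum m_pz_p/M$. The first-order drift of $V=\frac12\sum m_pz_p^2$ is therefore
$$\lambda\sum x_pz_p-\sum m_pz_p\le-(1-\rho)\sum m_pz_p.$$
Each event that changes some $z_p$ adds an error of at most $1/2$. The system starts and ends empty, so there are $2n'$ such events on average. Dynkin's formula gives the result. ∎

By Proposition 1, $JSQ+Ud$ satisfies the hypothesis with $r=r^k$, for which $z_k=w_k$. Combining this with (1) and (5),
$$C\le n+2\Gamma+\frac{\rho M}{(1-\rho)m_k}\,n'. \tag{6}$$

### 3. Transit Cost With Two Paths

**Proposition 3:** Let $k=2$. Then $JSQ+Ud$ has $dN\le C^*-n$. For $0<b\le d$, $JSQ+b$ has $bN\le C^*-n$.

*Proof.* Run our policy and the comparison policy on the same arrivals and clocks. No tick increases $(q_1-q_1^*)^+$. An arrival increases it, by at most one, only if the comparison policy alone diverts the packet.

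Now consider a packet that our policy alone diverts. If $q_1>q_1^*$, then $(q_1-q_1^*)^+$ falls by one. So these packets are no more numerous than those diverted by the comparison policy alone. If $q_1\le q_1^*$, the packet's bias is less than $w_1\le w_1^*$.

It follows that $N-N^*$ is at most the expected number of packets that the comparison policy sends to port 1 and whose bias is below $w_1^*$. This number is at most $W^*/d$ for the independent bias $Ud$, and at most $W^*/b$ for the fixed bias $b$. Finally, $dN^*+W^*=C^*-n$. ∎

*Proof of Theorem 1.* Here $r_1=dm_2/M$. A packet counted in $n'$ either joins port 2, at cost at least $d\ge r_1$, or joins port 1, at cost $1+w_1>r_1$. Hence $n'\le C/r_1$. Proposition 3 and (6) give $C\le2C^*+\kappa C/d$. ∎

### 4. Transit Cost With Any Number of Paths

To prove Theorem 2, we need an inequality that handles all the lines $r^y$ at once, without losing a factor of $k$.

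**Proposition 4:** In every state and for every $c\ge0$,
$$E\,d_P\le c+\sum_{y<k}\Delta_y\delta_y(c).$$

*Proof.* We have $E\,d_P=\sum_{y<k}\Delta_y\Pr(P>y)$. Call $y$ *exceptional* if some $u_0\in(0,1)$ has $P(u_0)>y$ and $P^y(u_0)\notin S_y(c)$. If $y$ is not exceptional, Proposition 1 gives $\Pr(P>y)\le\delta_y(c)$.

Let $y$ be the smallest exceptional index, if there is one. It remains to show that the terms from $y$ onward sum to at most $c$. With $p=P^y(u_0)$,
$$w_p+u_0d_p\le c+r^y_p+u_0d_p\le c+u_0d_y.$$
Since $d_p\le d_y$, it follows that $\phi(u)\le c+ud_y$ for all $u\ge u_0$. Put $u_1=\Pr(P>y)$, which is at least $u_0$ because $P$ is nonincreasing. Then
$$\sum_{l=y}^{k-1}\Delta_l\Pr(P>l)=\int_0^{u_1}\big(\phi'(u)-d_y\big)\,du=\phi(u_1)-u_1d_y-\phi(0)\le c.\qquad∎$$

*Proof of Theorem 2.* Let $A(t)=\int_0^t\lambda$, and let $D(t)\le A(t)$ be the expected number of departures by time $t$ under the comparison policy. While $A(t)<n$, define
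$$\tau(t)=\inf\{s\ge t:D(s)\ge A(t)\},\qquad \ell(t)=\tau(t)-t.$$
The function $\tau$ is finite and nondecreasing, and $D(\tau(t))=A(t)$. By Fubini's theorem,
$$\int\lambda\ell\,dt=\int(A-D)\,dt=C^*-\Gamma^*. \tag{7}$$

Let $O_y(t)$ be the part of $D(t)$ due to ports above $y$. For $t<t'$,
$$A(t')-A(t)\le M_y\big(\tau(t')-\tau(t)\big)+O_y(\tau(t'))-O_y(\tau(t)).$$
Hence $\lambda\le M_y\dot\tau+o_y$ almost everywhere, where $o_y$ is the derivative of $O_y\circ\tau$. Also $\int o_y\le O_y(\infty)$ and $\sum_{y<k}\Delta_yO_y(\infty)=\Gamma^*$.

For $\theta>0$, put
$$h(z)=\frac1\theta\int_0^\theta(z-c)^+dc,\qquad \Phi_y=\sum_{p\le y}m_p\,h\big(w_p-r^y_p-\ell(t)\big).$$
Write $h'_p\in[0,1]$ for $h'$ at the $p$-th argument. The first-order drift of $\Phi_y$ is
$$\sum_{p\le y}h'_p\,(\lambda x_p-m_p\dot\tau)\le o_y-\frac\lambda\theta\int_0^\theta\delta_y(\ell+c)\,dc.$$
Jumps and singular increase of $\tau$ only lower $\Phi_y$. By the increment bound, each arrival or departure adds an error of at most $1/(2\theta)$. Since $\Phi_y$ starts at zero and is nonnegative, integrating up to a time $t$ and letting $A(t)\uparrow n$ gives
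$$E\int\frac\lambda\theta\int_0^\theta\delta_y(\ell+c)\,dc\,dt\le O_y(\infty)+\frac n\theta.$$

Now apply Proposition 4 at level $\ell+c$, average over $c\in[0,\theta]$, and sum over arrivals. Using (7),
$$\Gamma\le\int\lambda\left(\ell+\frac\theta2\right)dt+\Gamma^*+\frac{nd}\theta=C^*+n\left(\frac\theta2+\frac d\theta\right).$$
Take $\theta=\sqrt{2d}$ and substitute in (6). ∎

## IV. Characterization of Switch Curves

In this section and the next, $k=2$ and $\rho M>m_1$, so the fast port can be overloaded. Put $\eta=\min(1,\rho M-m_1)$. The *intercept* $I\le\infty$ of a switch curve is the least $q_1$ at which it diverts when $q_2=0$.

**Theorem 3:** Let $k=2$ and $\rho M>m_1$. Every switch curve with intercept $I$ has ratio
$$\Omega\left(\frac d{I+1}+\frac{\min(I,d)}{\sqrt d}\right)=\Omega(d^{1/4}).$$
Uniformly in $1\le b\le d$, we have $R(JSQ+b)=\Theta(d/b+b/\sqrt d)$.

**Remark 2:** A logarithmic bias thus has ratio $\Theta(d/\log d)$, and the greedy bias $d$ has ratio $\Theta(\sqrt d)$. The best fixed bias is of order $d^{3/4}$.

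By monotonicity, a switch curve diverts nothing while $q_1<I$. It diverts every arrival that finds $q_1\ge I$ and $q_2=0$. The lower bound uses only these two facts.

### 1. A Short Overload

Suppose $I<\infty$. Let $B=\max(I,B_0)$, where $B_0$ is a large constant, and use the rate $m_1+\eta$ for time $t_0=8B/\eta$. Sending everything to port 1 costs $O(B^2)$.

For $t\in[t_0/2,t_0]$ we have $EX(t)\ge4B$, so (4) gives $\Pr(X(t)\ge2B)\ge0.9$. Suppose $N\le B/10$. Then $\Pr(N(t_0)\le B)\ge0.9$, and (2) gives $\Pr(q_1(t)\ge I)\ge0.8$ for these $t$.

Port 2 is nonempty for an expected time of at most $N$. Since the arrival rate is at least 1,
$$N\ge0.8\cdot4B-B/10>B,$$
a contradiction. Hence $C\ge dB/10$, and the ratio is $\Omega(d/(I+1))$.

### 2. A Long Plateau

Let $B=\min(I,d)$. Every ratio is at least 1, so we may assume $B\ge K\sqrt d$ for a large constant $K$. Use the rate $m_1+\eta$ for time $B/(2\eta)$, followed by the rate $m_1-d^{-1/2}$ for time $H=B\sqrt d/4$.

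The mean of $X$ rises to $B/2$ and then falls to $B/4$. By (4), with probability at least $1/2$, $X$ stays within $B/16$ of its mean throughout. On this event, (3) gives $q_1\le m_1+5B/8<I$, so nothing is diverted. Then (2) gives $q_1\ge3B/16$ during the second phase. Thus $C=\Omega(B^2\sqrt d)$.

A policy that knows the profile can divert the whole first phase, at cost $O(Bd+B^2)=O(Bd)$. It sends the second phase to port 1, which is then an initially empty M/M/$m_1$ queue with spare capacity $d^{-1/2}$. Each such packet has mean delay $O(\sqrt d)$, so the second phase costs $O(H\sqrt d)=O(Bd)$. The ratio is $\Omega(B/\sqrt d)$.

This proves the lower bound. It applies to $JSQ+b$ with $I=\Theta(b)$.

### 3. The Matching Upper Bound

Let $v_p=(q_p-m_p)^+$ be the number of packets waiting at port $p$. To finish Theorem 3, we show that the first $\sqrt d$ waiting packets never cost much more than the optimum.

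**Proposition 5:** For large $d$, every policy satisfies $E\int\min(v_1,\sqrt d)\,dt\le8C^*$.

*Proof.* Extend the clocks to negative times, with no arrivals there. Put
$$Z_t=X(t)-X(t-d),\qquad Y_t=\max_{t-d\le s\le t}\big(X(t)-X(s)\big).$$
By (2), $Y_t\le q_1^*(t)+N^*(t)-N^*(t-d)$. Hence $\int EY_t\,dt\le C^*$.

While $v_1>0$, every port-1 tick lowers $v_1$. So $v_1(t)\le\max(Y_t,\,v_1(t-d)+Z_t)$, and therefore
$$v_1(t)\le Y_t+v_1(t-d)-\min\big(v_1(t-d),\sqrt d\big)\,\mathbf 1\{Z_t\le-\sqrt d\}.$$
Let $\mu_t=E\min(v_1(t-d),\sqrt d)$. The variable $Z_t$ is independent of $v_1(t-d)$. Taking expectations and integrating over $t$ gives
$$\int\Pr(Z_t\le-\sqrt d)\,\mu_t\,dt\le C^*.$$
Also $\Pr(Z_t\ge\sqrt d)\,\mu_t\le EY_t$, by Markov's inequality. Thus $\int\Pr(|Z_t|\ge\sqrt d)\,\mu_t\,dt\le2C^*$.

The number of ticks in $Z_t$ is Poisson with mean $m_1d$, independently of the arrivals. By the central limit theorem, $\Pr(|Z_t|\ge\sqrt d)\ge1/4$ for large $d$, uniformly in $t$ and the profile. ∎

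The policy $JSQ+b$ satisfies Proposition 2 with $(r_1,r_2)=(b,0)$, because it never routes into $S$ when $S$ is a single port. Since $v_p\le m_pw_p$,
$$E\int(v_1+v_2)\,dt\le E\int\min(v_1,m_1b)\,dt+\frac n{1-\rho}.$$
The left side is $W$. Propositions 3 and 5 now give
$$C\le n+\frac n{1-\rho}+8\max\left(1,\frac{m_1b}{\sqrt d}\right)C^*+\frac db\,C^*.$$
Since $n\le C^*$, Theorem 3 follows. ∎

## V. A Lower Bound for All Stateless Policies

**Theorem 4:** Let $k=2$ and $\rho M>m_1$. Every stateless policy has ratio at least $2-o(1)$, uniformly over such policies.

**Remark 3:** Together with Theorem 1, this says that the best stateless ratio tends to 2. The policy need not be monotone, and may use the slow queue as a memory.

We first find the policy's steady state under a slight permanent overload. We then reproduce that state cheaply at the start of a short overload.

Assume $R=R(\Pi)\le2$, since otherwise there is nothing to prove. Fix $\gamma\in(0,1)$ and set
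$$B=d^{0.55},\quad \epsilon=B/d,\quad \sigma=d^{0.4},\quad T=\gamma d,\quad L=\ln d.$$
Distances between laws are in total variation.

### 1. A Permanent Overload

Use the rate $m_1+\epsilon$ for a long time. Diverting at random at rate $\epsilon+d^{-1/2}$ costs at most $B+O(\sqrt d)$ per unit time. So $\Pi$ has bounded average backlog. Its chain is irreducible on the states reachable from the empty state, and is therefore positive recurrent.

Let $\pi$ be the stationary law, $Q$ the stationary value of $q_1$, and $\nu$ the diversion rate. The cost bound and flow balance give
$$EQ+d\nu\le(R+o(1))B,\qquad \nu=\epsilon+E(m_1-Q)^+.$$
Consequently,
$$EQ\le(R-1+o(1))B, \tag{8}$$
and $\nu$, $\Pr(Q<m_1)$ and $\pi(q_2>0)$ are all $O(\epsilon)$.

**Proposition 6:**

(a) Shifting $Q$ by an integer $g$ changes its law by $O(|g|\epsilon)$.

(b) Started from $\pi$, the system has $E\min(N(T),2LB)\ge\gamma B-o(B)$.

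*Proof.* (a) Let $\pi_j=\Pr(Q=j)$, and let $\nu_j$ be the part of $\nu$ due to level $j$. Balance between levels $j$ and $j+1$ reads
$$m_1(\pi_{j+1}-\pi_j)=\epsilon\pi_j-\nu_j+(m_1-j-1)^+\pi_{j+1}.$$
Together with $\pi_0=O(\epsilon)$, this gives $\sum_{j\in\mathbb Z}|\pi_{j+1}-\pi_j|=O(\epsilon)$.

(b) Let $f(q)=\min(q,LB)$. We claim that
$$\min(N(T),2LB)\ge f(q_1(0))-f(q_1(T))+\gamma B\,\mathbf 1\{q_1(T)\le LB\}-|X(T)-\gamma B|.$$
The right side is always at most $2LB$. If $q_1(T)\le LB$, it is at most $N(T)$ by (2). Otherwise it is nonpositive.

Now take expectations. The $f$ terms cancel by stationarity, and $\Pr(Q>LB)=O(1/L)$ by (8). Also $EX(T)=\gamma B$, so $E|X(T)-\gamma B|=O(\sqrt d)=o(B)$. ∎

### 2. Reproducing the Steady State

Draw $Q$ from its stationary law, and put $Q'=Q\,\mathbf 1\{Q\le L^2B\}$. Consider the following random profile, chosen before any packet arrives:

1. the rate $m_1+\eta$ for time $Q'/\eta$;
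2. silence for an independent exponential time of mean $\sigma$;
3. the rate $m_1+\epsilon$ for time $T$.

**Proposition 7:** The law of the state at the start of phase 3 is within $O(L^{-2})$ of $\pi$.

*Proof.* Phase 1 alone is a profile with optimal cost $O(L^4B^2)$. Since $R\le2$, the policy diverts $O(L^4B^2/d)$ packets in it on average. By (2)–(4), the phase ends with $q_1=Q'+\xi$, where
$$E|\xi|+Eq_2=O\big(L\sqrt B+L^4B^2/d\big)=O(d^{0.3}).$$

The number $G$ of port-1 ticks during the silence is geometric with mean $m_1\sigma$, independently of $(Q,\xi)$. Shifting $G$ by $g$ changes its law by $O(|g|/\sigma)$. Hence the law of $Q+\xi-G$ is within $O(d^{-0.1})$ of that of $Q-G$. By Proposition 6(a), the latter is within $O(\epsilon\sigma)=O(d^{-0.05})$ of the law of $Q$.

The state after the silence is $(Q+\xi-G,0)$ unless one of three events occurs:

- $Q'\ne Q$, which has probability $O(L^{-2})$ by (8);
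- port 2 has not emptied, which has probability at most $Eq_2/\sigma=O(d^{-0.1})$;
- $Q+\xi-G<m_1$, which has probability $O(d^{-0.05})$ by the preceding paragraph.

Finally, the law of $(Q,0)$ is within $O(\epsilon)$ of $\pi$. ∎

*Proof of Theorem 4.* Let $N_3$ be the expected number of diversions in phase 3. Because $\Pi$ is stateless, the law of that phase depends only on its initial state. Propositions 6(b) and 7 give
$$N_3\ge\gamma B-o(B)-2LB\cdot O(L^{-2})=\gamma B-o(B).$$

Put $a=EQ'/B$, so that $a\le R-1+o(1)$ by (8). By (2), $Eq_1\ge aB-N_3-o(B)$ throughout phase 3. Averaged over the profile, the cost of $\Pi$ is therefore at least
$$T(aB-N_3)+dN_3-o(Bd)\ge\gamma Bd\,(a+1-\gamma)-o(Bd).$$

Compare this with sending everything to port 1. By (3) and (4), the mean queue length in phase 3 is then at most $(a+\gamma)B+o(B)$. The first two phases and the final drain cost $O(L^4B^2+d)=o(Bd)$. So the average optimal cost is at most $\gamma Bd\,(a+\gamma)+o(Bd)$.

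The ratio bound holds for each profile, and hence on average:
$$a+1-\gamma\le R(a+\gamma)+o(1).$$
Using $1\le R\le2$, we obtain
$$1-3\gamma\le(R-1)a+o(1)\le(R-1)^2+o(1).$$
Let $d\to\infty$ and then $\gamma\to0$. ∎

**Remark 4:** Every comparison cost in this section absorbs an extra $O(\sqrt d)$ per packet. So no stateless policy can improve the factor 2 in Theorem 2, even with its additive term and only two paths.

## VI. Numerical Results

The table evaluates the bound of Theorem 1, rounded up, at the parameters used in [4]. Each entry holds for every profile whose load never exceeds $\rho$.

| Fast channels | Slow channels | $d$ | $\rho=60\%$ | $\rho=75\%$ |
|---|---|---|---|---|
| 1 | 1 | 20 | 2.86 | 5.00 |
| 6 | 10 | 200 | 2.04 | 2.08 |

The lower bounds are asymptotic, and we do not claim a separation from switch curves at these values of $d$.

## VII. Conclusion

When an unknown, time-varying Poisson load can overload the faster of two paths while staying below a fixed fraction of the total capacity, the best switch curve is a factor $\Theta(d^{1/4})$ from optimal. A fresh uniform bias for each packet reduces the factor to $2+O(1/d)$, and no stateless policy has a smaller limit. The rule needs no estimate of the load.

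Two questions remain open. For three or more paths, we have not shown that the additive $O(\sqrt d)$ can be removed. Also, our upper bounds use $\rho<1$, so they do not cover bursts that overload all paths together.
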